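# Link Failures and the Limits of Strategic Delay in Global Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how reliable the feedback must be in the two-stage Gaussian global game of Park, Touri and Vasconcelos. Their efficiency results assume that agents who delay see the first stage without error and then coordinate on the Pareto-dominant outcome. We let each of $N$ agents be sent reports on at least $d$ others, each report being lost independently with probability $\epsilon\le 1/2$. For fixed signal noise and discount factor, $d\to\infty$, and equilibria with first-stage threshold policies, the critical order of $\epsilon$ is $\sqrt{1/d-1/N}$. Far above it, every such equilibrium on every network approaches risk-dominant coordination. Far below it, a randomized network with a public coin has an exact equilibrium that approaches Pareto-dominant coordination. Thus the complete network fails once each agent misses a growing number of reports, and for $N^{-1}\ll\epsilon\ll N^{-1/2}$ the better equilibrium can be restored by deleting a vanishing fraction of its links.

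## I. Introduction

Suppose that a large team faces a task of unknown difficulty. Each member may commit at once, or wait to hear who has committed and then join for a discounted reward. The reports travel over links that occasionally fail. An agent who misses a few reports learns the difficulty almost as well as one who misses none, but it no longer knows exactly what the others have heard. We ask how many failures coordination can tolerate when a designer chooses who reports to whom.

Park, Touri and Vasconcelos [1] analyze this game with noiseless public feedback, motivated in part by task allocation in robot teams. With infinitely many agents, the feedback reveals the fundamental $\theta$. They select the Pareto-dominant continuation, in which everyone joins if $\theta\le1$, and prove that the second stage raises welfare when the noise or the discount factor is small. They leave the effect of network structure open.

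It is classical that small departures from common knowledge can select the risk-dominant action [2]–[4], and that sufficiently precise public information restores multiplicity [4], [5]. Dasgupta [6] studies delay with private second-stage signals in a continuum of agents. Dahleh et al. [7] relate multiplicity to the pattern of shared observations. Closest to our work, Rospuskova, Tamuz and Zhang [8] study agents who observe nearby private signals and coordinate with their neighbors. They show that efficient coordination is possible when neighbors' observations differ by many signals, and that it fails on the line. The insight that very similar observations can hinder coordination is therefore already in [8].

Our contribution is the best failure rate that *any* network of given minimum degree $d\to\infty$ can tolerate, for equilibria with first-stage thresholds. Its order is
$$\kappa=\sqrt{1/d-1/N},$$
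the error of a sample of size $d$ drawn without replacement from $N$ agents. The lower bound allows asymmetric networks, correlation devices, and second-stage policies that use the identities of early movers. The matching construction uses a random network revealed after the first stage. Both results concern exact equilibria of the finite game, including the effect of an early action on what others do later.

The lower bound combines a potential, as in [9], with the Margulis–Russo formula and Fourier analysis of product measures [10]. The construction implements the public-information mechanism of [4], [5] over lossy links.

Section II gives the model and Section III the finite-population tools. Section IV establishes the critical rate, Section V its welfare consequences, and Section VI concludes.

## II. System Model

### A. Agents and actions

Agent $i\in[N]$ takes the risky action at most once. Let $A_i\in\{0,1\}$ indicate that it does so in the first stage, and $F_i\ge A_i$ that it does so in either stage. Write $S=\frac1N\sum_iA_i$ and $\bar F=\frac1N\sum_iF_i$.

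### B. Information structure and feedback network

The fundamental is $\Theta\sim\mathcal N(0,1)$. Before the first stage, agent $i$ observes $Y_i=\Theta+Z_i$, with independent noises $Z_i\sim\mathcal N(0,\sigma^2)$.

**Definition 1.** An *observation scheme of degree at least $d$* is a finite-valued random vector $\xi=(\xi_1,\dots,\xi_N)$, independent of $(\Theta,Z)$, in which $\xi_i$ determines a set $V_i\subseteq[N]\setminus\{i\}$ with $|V_i|\ge d$.

After the first stage, agent $i$ learns $\xi_i$ and is sent the report $(j,A_j)$ for each $j\in V_i$. Each directed link fails with probability $\epsilon\in[0,1/2]$, independently of everything else. The observation $O_i$ consists of $\xi_i$ and the delivered reports. Fixed networks are a special case, and the complete network with $\epsilon=0$ gives the noiseless feedback of [1].

### C. Policies, utility, and equilibrium

As in [1], the utility of agent $i$ is
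$$\big(A_i+\gamma(F_i-A_i)\big)(\bar F-\Theta),\qquad\gamma\in(0,1).$$
An agent who delays joins according to a policy $b_i(Y_i,O_i)\in\{0,1\}$.

**Definition 2.** A *threshold BNE* is a Bayesian Nash equilibrium in which $A_i=\mathbb 1(Y_i\le\tau_i)$ for every $i$. The thresholds may differ across agents. Second-stage policies and deviations are unrestricted.

The parameters $\sigma>0$ and $\gamma$ are fixed, while $d$, $\epsilon$ and the scheme depend on $N$. We always assume $d\to\infty$. Constants $c,C>0$ do not depend on $N$, the scheme or the policies. We write $\phi,\Phi$ for the standard normal density and distribution function, $\phi_\sigma$ for the density of $Z_i$, and $\mathbb E_\theta,\mathbb P_\theta$ for conditioning on $\Theta=\theta$.

## III. Preliminaries on the Finite Game

Given first-stage thresholds, put
$$p_j(\theta)=\Phi\Big(\frac{\tau_j-\theta}{\sigma}\Big),\qquad s(\theta)=\frac1N\sum_jp_j(\theta).$$
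Let $R_i^a$ be the value of $\frac1N(1+\sum_{k\ne i}F_k)$ when agent $i$'s first-stage action is set to $a$. Given $\Theta$, the triple $(O_i,R_i^0,R_i^1)$ is independent of $Y_i$.

The undiscounted gain from joining late is
$$m_i(y,o)=\mathbb E[R_i^0-\Theta\mid Y_i=y,O_i=o].$$
In a *continuation equilibrium*, almost surely, an agent who delayed joins if $m_i>0$ and stays out if $m_i<0$.

The gain from acting early rather than delaying optimally is
$$D_i(y)=\min_\alpha\mathbb E[G_\alpha\mid Y_i=y],\qquad G_\alpha=R_i^1-\Theta-\gamma\alpha(O_i)(R_i^0-\Theta),$$
where $\alpha$ ranges over the finitely many maps from observations to $\{0,1\}$. Whatever the others do,
$$\mathbb E[-\Theta-\gamma(1-\Theta)^+\mid Y_i=y]\le D_i(y)\le1-\mathbb E[\Theta\mid Y_i=y].\tag{1}$$
Hence there is $T=T(\sigma,\gamma)$ with $D_i>0$ on $(-\infty,-T]$ and $D_i<0$ on $[T,\infty)$. Every threshold BNE has $|\tau_i|\le T$ and $D_i(\tau_i)=0$, and it induces a continuation equilibrium. From now on, all thresholds lie in $[-T,T]$.

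Call a policy *monotone* if $b_i(y,o)=\mathbb 1(y\le\lambda_i(o))$, where $\lambda_i$ is nondecreasing in each reported bit. The first lemma is the standard argument for Bayesian games with complementarities [11].

**Lemma 1.** Against monotone policies, $m_i$ is strictly decreasing in $y$ and nondecreasing in the reported bits. Its zero defines a monotone best response that is continuous in $(\tau,\lambda)$ and, for fixed $N$, uniformly bounded. For given first-stage thresholds there are a least and a greatest continuation equilibrium, and both are monotone.

*Proof.* Given $\theta$ and $o$, the other signals are independent, possibly truncated, Gaussians. They increase stochastically with $\theta$ and decrease when a reported bit is raised. So $\mathbb E_\theta[R_i^0\mid o]$ is nonincreasing in $\theta$ and nondecreasing in the bits. In likelihood-ratio order, the posterior of $\Theta$ increases with $y$ and decreases with the bits. Its mean increases strictly in $y$, from $-\infty$ to $\infty$. Since $0\le R_i^0\le1$ and $m_i$ is jointly continuous, the first two claims follow.

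Best responses increase with the others' participation. Iterating them from "never join" and from "always join" gives monotone equilibria that bound every continuation equilibrium. ∎

**Lemma 2.** Let $\Lambda$ be the log posterior density of $\Theta$ given $(y,o)$, where $o$ contains $n\ge1$ reports, and let $\hat\theta$ be its mode.

(a) $\Lambda$ is concave, and $\Lambda''\le-cn$ on $[-3,4]$. If $\hat\theta\in[-2,3]$, then $\mathbb E[|\Theta-\hat\theta|\mid y,o]\le C/\sqrt n$.

(b) $\mathbb E(\Theta-\mathbb E[\Theta\mid O_i])^2\to0$, uniformly over agents, schemes and thresholds.

*Proof.* (a) The curvature claims hold because $(\log\Phi)''$ is continuous and negative. With $u=|\Theta-\hat\theta|$, integration by parts under the posterior gives
$$1=\mathbb E[-(\Theta-\hat\theta)\Lambda'(\Theta)]\ge cn\,\mathbb E\min(u,u^2).$$
Now use $u\le\min(u,u^2)+\sqrt{\min(u,u^2)}$.

(b) At least $d/4$ reports arrive, except with probability at most $e^{-d/8}$. Their mean then differs from a known average of the $p_j(\Theta)$ by $O(d^{-1/2})$ in $L^2$. The slope of this average is bounded away from zero on each interval $[-B,B]$. Inverting it there and letting $B$ grow slowly gives estimators with vanishing mean squared error. ∎

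Let $\psi(x)=x-\gamma x^+$, and define
$$f_{\tau,t}(\theta)=\begin{cases}1,&\theta\le t,\\ \Phi\big(\frac{\tau-\theta}\sigma\big),&\theta>t,\end{cases}\qquad \Delta(\tau,t)=\mathbb E\big[\psi(f_{\tau,t}(\Theta)-\Theta)\mid Y_i=\tau\big].$$
A sequence of profiles *converges to the outcome* $(\tau,t)$ if $\max_i|\tau_i-\tau|\to0$ and $\mathbb E|\bar F-f_{\tau,t}(\Theta)|\to0$. It *has cutoffs* $t_N$ if $\mathbb E|\bar F-f_N(\Theta)|\to0$, where $f_N(\theta)$ equals $1$ for $\theta\le t_N$ and $s(\theta)$ otherwise.

**Lemma 3.** Suppose that a sequence of continuation equilibria has cutoffs $t_N$ with $s(t_N)\le t_N\le1$, and that $D_i(\tau_i)=0$ for all $i$. Then the profiles are threshold BNE for all large $N$. Every subsequence has a further subsequence that converges to some $(\tau,t)$ with $t=\lim t_N$ and $\Delta(\tau,t)=0$.

*Proof.* All estimates are uniform in $i$ and $|y|\le T$. We have
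$$\mathbb E_\theta|R_i^a-f_N(\theta)|\le\frac1N+\frac{\mathbb E_\theta|\bar F-f_N(\theta)|}{\mathbb P_\theta(A_i=a)}.$$
The denominator is bounded below on compact sets, and the density of $\Theta$ given $Y_i=y$ is at most $C\phi$. Therefore $\mathbb E[|R_i^a-f_N(\Theta)|\mid y]\to0$.

Put $x=f_N(\Theta)-\Theta$. Up to an error that vanishes in $L^1$, $G_\alpha$ equals $x-\gamma\alpha x$. This is at least $\psi(x)$, with equality when $\alpha=\mathbb 1(\Theta\le t_N)$. By Lemma 2(b), some feasible $\alpha$ agrees with this indicator with probability tending to one. Hence every minimizing $\alpha$ satisfies
$$\mathbb E\big[|G_\alpha-\psi(x)|\mid y\big]\to0.\tag{2}$$

The assumption on $t_N$ gives $(\Theta-t_N)\psi(x)\le-(1-\gamma)(\Theta-t_N)^2$. At a zero $y$ of $D_i$, every minimizing $\alpha$ therefore has
$$\frac{d}{dy}\mathbb E[G_\alpha\mid y]=\frac{\mathbb E[(\Theta-t_N)G_\alpha\mid y]}{\sigma^2}\le-\frac{1-\gamma}{1+\sigma^2}+o(1).\tag{3}$$
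Here we used (2) and the bound $|G_\alpha-\psi(x)|\le C(1+|\Theta|)$. For large $N$, each zero of $D_i$ is thus a strict downward crossing. So $\tau_i$ is the only zero, and the threshold policy is optimal.

Pass to a subsequence along which $t_N$ and the empirical distribution of the thresholds converge. By (2), all the $D_i$ converge uniformly on $[-T,T]$ to one function. The calculation in (3) shows that it has at most one zero. All thresholds therefore converge to that zero $\tau$, and $\Delta(\tau,t)=0$. ∎

## IV. Large-Population Limit

### A. Equilibrium conditions

An outcome $(\tau,t)$ with $\Delta(\tau,t)=0$ is *Pareto-dominant* if $t=1$. It is *risk-dominant* if
$$2t=1+\Phi\Big(\frac{\tau-t}{\sigma}\Big).\tag{4}$$
The names refer to the second stage. Under (4), an agent joins exactly when joining would pay if half of the remaining agents did so.

The Pareto-dominant outcomes are the equilibria studied in [1]. If $\sigma^2<2\pi$, then $\Delta(\cdot,1)$ is strictly decreasing and has a unique zero $\tau^\star$ [1, Theorem 2].

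A sequence *approaches* a set of outcomes if each of its subsequences has a further subsequence converging to a member of the set.

### B. A lower bound for every network

**Theorem 1.** Let $d\to\infty$, $\epsilon\le1/2$ and $\epsilon/\kappa\to\infty$. For any observation schemes of degree at least $d$, threshold BNE exist for all large $N$, and every sequence of threshold BNE approaches the risk-dominant outcomes.

The main step concerns the second stage.

**Proposition 1.** Under the assumptions of Theorem 1, every sequence of continuation equilibria has cutoffs $t_N$, where $t_N\in(1/2,1)$ solves $2t_N=1+s(t_N)$.

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Proposition 1 and Lemma 3 give the convergence claim.

For existence, consider the compact convex set of thresholds in $[-T,T]^N$ and monotone arrays $\lambda$ within the bound of Lemma 1. Send $\lambda$ to its best response, and send $\tau_i$ to the projection of $\tau_i+D_i(\tau_i)$ onto $[-T,T]$. Brouwer's theorem gives a fixed point. It is a continuation equilibrium, and the signs of $D_i(\pm T)$ force $D_i(\tau_i)=0$. By Proposition 1 and Lemma 3, it is a BNE for large $N$. ∎

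**Remark 1.** On the complete network, $\kappa\sim1/N$. Theorem 1 applies even if each agent misses only $\log\log N$ of its $N-1$ reports on average. The agents still learn the fundamental, by Lemma 2(b).

### C. A network that matches the bound

**Theorem 2.** Let $d\to\infty$ and $\epsilon/\kappa\to0$. For all large $N$ there are an observation scheme of degree at least $d$ and a threshold BNE with a common first-stage threshold, such that these equilibria approach the Pareto-dominant outcomes. If $\sigma^2<2\pi$, they converge to $(\tau^\star,1)$.

If $N\epsilon\le\sqrt{\epsilon/\kappa}$, we use the complete network. Along the remaining values of $N$ we have $\kappa N\to\infty$. This forces $N-d\to\infty$, and hence $(\kappa d)^2=d(N-d)/N\to\infty$. We can therefore choose integers $q$ with
$$q\kappa\to\infty,\qquad q\epsilon\to0,\qquad q/d\to0.\tag{5}$$

For these $N$ we use the *core scheme*. A uniformly random set $K$ of $q$ agents is announced publicly. Each agent outside $K$ observes $K$ and a uniform sample of $r=d-q$ other agents outside $K$. Each agent in $K$ observes a uniform sample of $d$ other agents. Given $K$, the samples are independent, and each is known only to its owner.

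By (5), the core is small enough to be received intact with high probability. It is also large enough for good news from it to convince an agent that the others' samples are better than its own.

**Proposition 2.** For these schemes and a common threshold $\tau$, the greatest continuation equilibrium satisfies $\mathbb E|\bar F-f_{\tau,1}(\Theta)|\le\eta_N$, where $\eta_N\to0$ does not depend on $\tau\in[-T,T]$.

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* Let $\mathcal E_N$ consist of the pairs $(\tau,\lambda)$ such that $\lambda$ is a fixed point of the best response in Lemma 1, is invariant under relabeling of agents, and satisfies the bound of Proposition 2. This set is compact. It contains a pair for every $\tau\in[-T,T]$, since the greatest equilibrium inherits the symmetry of the scheme.

On $\mathcal E_N$, the number $D_i(\tau)$ is continuous and independent of $i$. Consider the set of $\tau$ at which it is nonnegative for some $\lambda$, and the set at which it is nonpositive for some $\lambda$. These sets are closed, cover $[-T,T]$, and contain $-T$ and $T$ respectively. So they share a point $\tau$.

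Add to $\xi$ a public coin that selects between the two corresponding continuation equilibria. Since $D_i(\tau)$ is affine in the coin's bias, some bias makes it zero. Lemma 3 with $t_N=1$ completes the proof. ∎

## V. Coordination Efficiency

Write $p(\theta)=\Phi((\tau-\theta)/\sigma)$. If profiles converge to $(\tau,t)$, their expected utility per agent converges to
$$W(\tau,t)=\int_{-\infty}^t\big(p+\gamma(1-p)\big)(1-\theta)\phi\,d\theta+\int_t^\infty p\,(p-\theta)\phi\,d\theta.$$
The two-stage welfare of [1] is $W(\tau^\star,1)$.

We use two facts from [1, Appendix C]. First, $W(\cdot,1)$ is increasing on $(-\infty,\tau^\star]$. Second, as $\sigma\to0$, $\tau^\star\to1$ and the single-stage threshold tends to $1/2$. The corresponding welfare limits are $\omega(1)$ and $\omega(1/2)$, where $\omega(t)=\Phi(t)+\phi(t)$.

**Theorem 3.**

(a) If $\sigma^2<2\pi$, there is $\delta>0$ such that every risk-dominant outcome has $W(\tau,t)\le W(\tau^\star,1)-\delta$.

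(b) As $\sigma\to0$ with $\gamma$ fixed, the welfare of every risk-dominant outcome tends to $\omega(t_\gamma)$, where $t_\gamma\in(1/2,1)$ solves
$$4(1-\gamma)(1-t)^2=2t-1.$$

*Proof.* (a) Since $t<1$, we have $\Delta(\tau,1)>\Delta(\tau,t)=0$, so $\tau<\tau^\star$. Raising the cutoff from $t$ to $1$ replaces negative payoffs by positive ones. Thus $W(\tau,t)<W(\tau,1)\le W(\tau^\star,1)$. The function $\Delta$ is continuous and obeys the bounds (1), so the risk-dominant outcomes form a compact set. This gives a uniform gap.

(b) By (1), $\tau$ stays bounded. Take a subsequence with $(\tau,t)\to(\tau_0,t_0)$, and put $a_0=2t_0-1$. Given $Y_i=\tau$, the variable $\Theta$ tends to $\tau_0$ and $p(\Theta)$ becomes uniform on $[0,1]$. By (4), $\Theta\le t$ is equivalent to $p(\Theta)\ge2t-1$. Hence
$$(1-a_0)\psi(1-\tau_0)+\int_0^{a_0}\psi(u-\tau_0)\,du=0.\tag{6}$$
If $a_0=0$, then (4) gives $\tau_0\le1/2$. If $a_0=1$, it gives $\tau_0\ge1$. Both contradict (6). So $0<a_0<1$, and (4) gives $\tau_0=t_0$. Equation (6) becomes $2(1-\gamma)(1-t_0)^2=a_0/2$, so $t_0=t_\gamma$. Dominated convergence gives the welfare limit. ∎

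**Remark 2.** We have $t_\gamma<(5-\sqrt5)/4$, and
$$\frac{\omega(1)-\omega((5-\sqrt5)/4)}{\omega(1)-\omega(1/2)}\approx0.349.$$
Taking $N\to\infty$ and then $\sigma\to0$, the link failures of Theorem 1 remove more than a third of the value of the second stage. The lost share tends to one as $\gamma\to1$, because $t_\gamma\to1/2$.

### A. When does deleting links improve efficiency?

**Corollary 1.** Let $\sigma^2<2\pi$ and $N^{-1}\ll\epsilon\ll N^{-1/2}$. For large $N$, some scheme of degree at least $(1-o(1))N$ has a threshold BNE whose welfare exceeds that of every threshold BNE on the complete network by a fixed positive amount.

*Proof.* Choose $d$ with $(N\epsilon)^2\ll N-d\ll N$. Apply Theorem 2 to this $d$, Theorem 1 to degree $N-1$, and Theorem 3(a). ∎

## VI. Conclusions and Future Work

For growing degree and first-stage threshold policies, $\sqrt{1/d-1/N}$ is the critical order of link failures for the outcome analyzed in [1]. The construction uses randomization, and it supports that outcome in one equilibrium without making it unique. We have not determined what happens when $\epsilon/\kappa$ tends to a positive constant. Bounded degrees and non-threshold first-stage policies also remain open.

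## Appendix

### A. Proof of Proposition 1

We derive a differential inequality for a potential, with coefficient $O(1/\epsilon)$, and integrate it against an exponential weight of rate $\beta\gg1/\epsilon$. The agents' incentives survive this reweighting for a suitable $\beta\ll1/\kappa$.

By Lemma 1, it suffices to treat monotone equilibria in which $\lambda_i(o)$ is the zero of $m_i(\cdot,o)$. Fix $\eta\in(0,1/8)$; constants may now depend on $\eta$, and $N$ is large. Fix a sign $\pm$, and put
$$v(\theta)=\pm(\theta-t_N),\qquad I=\{\theta:|v(\theta)|\le1\}\subset[-1/2,2].$$
The *wrong* second-stage action is to join for the sign $+$, and to stay out for the sign $-$. We show that it is rare when $v>0$.

Call agent $i$ *regular* if it receives $n\ge|V_i|\max(1/4,\,1-\epsilon/\eta)$ reports. Given $\xi$, this fails with probability at most $\eta+e^{-d/8}$, by the Markov and Hoeffding inequalities. Since $1/d\le\sqrt2\,\kappa$ and $\kappa\le\epsilon$, a regular agent has
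$$\frac1n-\frac1N\le\kappa^2+\frac{4\epsilon}{\eta d}\le C\epsilon\kappa.\tag{7}$$

Let $U_i$ indicate that $i$ is regular, delays, and takes the wrong action. Let $U_i'$ indicate that it is regular, delays, and takes the other action. With bars denoting averages over agents, define
$$\Psi=\bar U(\bar U'+\eta),\qquad H(\theta)=\mathbb E_\theta\Psi\ge\eta\,\mathbb E_\theta\bar U.$$
With agent $i$'s first-stage action set to zero, also define
$$\Gamma_i=\pm\frac1N\sum_{k\ne i}(1-A_k)(2b_k-1)=\pm\Big(2R_i^0-1-\frac1N-\frac1N\sum_{k\ne i}A_k\Big).\tag{8}$$
Then $|\Gamma_i|\le1$, and $\Gamma_i$ does not depend on $Y_i$. Let $N\iota_i$ count the irregular agents other than $i$. On the event $A_i=0$,
$$\bar U'-\bar U\le-\Gamma_i+\iota_i+1/N.\tag{9}$$

**Step 1: differentiating the potential.** Put $a=1$ for the sign $+$ and $a=0$ for the sign $-$. Let $\Pi_{ij}$ indicate that $U_i=1$, that $i$ received the report $A_j=a$, and that reversing this report would make $U_i=0$. Set
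$$\delta_j=\frac1N\sum_i\Pi_{ij},\qquad \rho_j(\theta)=\frac{|p_j'(\theta)|}{\mathbb P_\theta(A_j=a)}.$$
On $I$, the function $\log\rho_j$ and its first two derivatives are uniformly bounded. For a bounded variable $X$ that does not depend on $Y_i$, define
$$J_i[X](\theta)=\sum_j\rho_j(\theta)\,\mathbb E_\theta[\Pi_{ij}X]+\mathbb E_\theta\big[\phi_\sigma(\lambda_i(O_i)-\theta)\,\mathbb 1(i\text{ regular},\ \lambda_i(O_i)>\tau_i)\,X\big].$$

With everything else fixed, $U_i$ and $\Psi$ are step functions of $Y_j$, with jumps only at $\tau_j$ and $\lambda_j(O_j)$. Differentiate their expectations with respect to the mean of each $Y_j$ separately. This shows that $-d/dv$ of the expectation is the expected sum of all jumps, where a jump at $y$ has weight $\phi_\sigma(y-\theta)$. Jumps are crossed downward for the sign $+$ and upward for the sign $-$.

For $U_i$, this sum is $J_i[1]$ plus a term of size at most $\phi_\sigma(\tau_i-\theta)$. Since $0\le U_i\le1$,
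$$\int_IJ_i[1]\,d\theta\le2.\tag{10}$$

Now consider $\Psi$. If a fraction $\delta$ of the agents moves from $U'$ to $U$, then $\Psi$ changes by
$$\delta(\bar U'-\bar U+\eta)+\delta^2,$$
with the averages evaluated after the move. For a regular agent $j$, crossing $\lambda_j(O_j)>\tau_j$ is such a move, with $\delta=1/N$.

When $Y_j$ crosses $\tau_j$, first update agent $j$'s own indicators. For the sign $+$ they become zero, which cannot increase $\Psi$. For the sign $-$, the increase is at most $(2U_j+\bar U)/N$. Then update the other agents, which is a move with $\delta=\delta_j$.

These quantities are evaluated with $Y_j$ just past $\tau_j$. Redraw $Y_j$ from its law given $A_j=a$. This leaves every $\Pi_{ij}$ unchanged, cannot decrease $U_j$ or $\bar U$, and changes $\bar U'-\bar U$ by at most $2/N$. Applying (9) to each moving agent gives, on $I$,
$$-\frac{dH}{dv}\le C\,\mathbb E_\theta\bar U+\sum_j\rho_j\mathbb E_\theta\delta_j^2+\frac1N\sum_iJ_i\Big[\eta+\frac3N+\iota_i-\Gamma_i\Big].\tag{11}$$

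**Step 2: link failures control the quadratic term.** Condition on $\theta\in I$ and $\xi$, and put $u_i(A)=\mathbb E[U_i\mid A]$, where $A=(A_1,\dots,A_N)$. Given $A$, the variables $\Pi_{ij}$ are independent across $i$. By monotonicity, $\mathbb E[\Pi_{ij}\mid A]\le|\partial_ju_i(A)|$, where $\partial_j$ is the difference between the values at $A_j=1$ and $A_j=0$. Thus
$$\mathbb E\delta_j^2\le\frac1N\mathbb E\delta_j+\frac1N\sum_{i\ne j}\mathbb E(\partial_ju_i)^2.\tag{12}$$

Expand $u_i=\sum_B\hat u_i(B)\chi_B$ in the orthonormal basis
$$\chi_B=\prod_{j\in B}\frac{A_j-p_j}{\sqrt{p_j(1-p_j)}},\qquad B\subseteq[N].$$
Let $L_{ij}$ indicate that the link from $j$ to $i$ works, whether or not $j\in V_i$. The functions
$$\tilde\chi_B=\chi_B\prod_{j\in B\setminus\{i\}}\frac{L_{ij}}{\sqrt{1-\epsilon}}$$
are also orthonormal. When $L_{ij}=0$, the variable $U_i$ does not depend on $Y_j$. Hence $\mathbb E[U_i\tilde\chi_B]=(1-\epsilon)^{-|B\setminus\{i\}|/2}\hat u_i(B)$. Bessel's inequality and the bound $k\epsilon\le(1-\epsilon)^{-k}$ give
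$$\sum_{j\ne i}p_j(1-p_j)\,\mathbb E(\partial_ju_i)^2=\sum_B|B\setminus\{i\}|\,\hat u_i(B)^2\le\frac{\mathbb EU_i}{\epsilon}.\tag{13}$$

On $I$ we have $p_j(1-p_j)\ge c$. Averaging (12) and (13) over $\xi$ bounds the quadratic term in (11) by
$$\frac C\epsilon\,\mathbb E_\theta\bar U+\frac1N\sum_iJ_i[1/N].$$
The other agents' incoming links are independent of $(\xi,Y_i,O_i)$, so $J_i[\iota_i]\le(\eta+e^{-d/8})J_i[1]$. Therefore
$$-\frac{dH}{dv}\le\frac C\epsilon H+\frac1N\sum_iJ_i[3\eta-\Gamma_i]\qquad\text{on }I.\tag{14}$$

**Step 3: incentives of typical types.** Call a type $(y,o)$ of a regular agent *typical at* $\theta\in I$ if
$$|\hat\theta-\theta|\le\eta',\qquad\Big|\sum_{j\text{ delivered}}(A_j-p_j(\theta))\Big|\le\eta'n,\qquad\text{where }\eta'=\frac{\eta\min(1,\sigma)}4.$$

Given $\theta$, $\xi$ and the link states, $\Lambda'(\theta)$ equals $-\theta+(y-\theta)/\sigma^2$ plus a sum of $n$ independent, bounded, centered terms. Apply Hoeffding's inequality and the curvature bound of Lemma 2(a). Outside a set of observations of probability $Ce^{-cn}$, every $y$ with $|y|\le cn$ gives a typical type. For $|y|>cn$, the Gaussian density and its tail mass are at most $Ce^{-cn}$. Each observation enters at most $n+1$ terms of $J_i$, and $n\ge d/4$. Consequently,
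$$\text{types not typical at }\theta\text{ contribute at most }Ce^{-cd}\text{ to }\mathbb E_\theta U_i\text{ and to }J_i[1](\theta).\tag{15}$$

Every type counted in $U_i$ or $J_i$ weakly prefers the wrong action, that is, $\pm m_i(y,o)\ge0$. Suppose that such a type is typical at some $\theta_0\in I$ with $v(\theta_0)\ge0$. Lemma 2(a) gives $\mathbb E[|\Theta-\theta_0|\mid y,o]\le2\eta'$. Since $|p_j'|\le1/(2\sigma)$, its expectation of $\frac1N\sum_{k\ne i}A_k$ is within $\eta/2+1/N$ of $s(\theta_0)$. By (8),
$$\mathbb E[\Gamma_i\mid y,o]\ge\pm\big(2\theta_0-1-s(\theta_0)\big)-2\eta\ge2v(\theta_0)-2\eta.\tag{16}$$
The last inequality holds because $2t_N=1+s(t_N)$ and $s$ is decreasing.

As $\Gamma_i\le1$, (16) forces $v(\theta_0)\le1/2+\eta$. In particular, no such type is typical at $v=1$. By (15),
$$H\le Ce^{-cd}\qquad\text{at }v=1.\tag{17}$$

**Step 4: reweighting.** Put
$$\beta=\epsilon^{-3/4}\kappa^{-1/4},\qquad w(\theta)=\phi(\theta)e^{\beta(v(\theta)-3\eta)}.$$
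The assumption $\epsilon/\kappa\to\infty$ gives $\beta\epsilon\to\infty$, $\beta\sqrt{\epsilon\kappa}\to0$ and $\beta/d\to0$. We claim that
$$\int_Iw\,J_i[3\eta-\Gamma_i]\,d\theta\le C.\tag{18}$$

By definition, $J_i[3\eta-\Gamma_i]$ is a nonnegative mixture, with weights independent of $\theta$, of the functions
$$\rho(\theta)\,\phi_\sigma(y-\theta)\,\mathbb P_\theta(O_i=o)\,\big(3\eta-h(\theta)\big),\qquad h(\theta)=\mathbb E_\theta[\Gamma_i\mid O_i=o].$$
The mixture runs over types $(y,o)$ and over $\rho\in\{1,\rho_1,\dots,\rho_N\}$.

Call a type *deep* if it is typical at some $\theta_0\in I$ with $v(\theta_0)\ge3\eta$. On $\{v<3\eta\}$ we have $w\le1$, so by (10) the types that are not deep contribute at most $4$ to (18) there. On $\{v\ge3\eta\}$ they contribute at most $Ce^{\beta-cd}=o(1)$, by (15).

It remains to show that a deep type contributes a nonpositive amount. For $z\in[0,1]$, let $\mathbb Q_z$ be its posterior, restricted to $I$, multiplied by $e^{z(\beta v+\log\rho)}$, and normalized. Its contribution is a positive multiple of $3\eta-\mathbb E_{\mathbb Q_1}h$. By Step 3, its posterior mode lies in $I$, at distance at least $1/4$ from the endpoints. Lemma 2(a) and (16) therefore give
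$$\mathbb E_{\mathbb Q_0}h\ge4\eta-o(1).$$

We use the Brascamp–Lieb inequality [12]: if a probability density on an interval is $e^{-V}$ with $V''\ge k>0$, then $\operatorname{Var}g\le\|g'\|_\infty^2/k$. It applies to every $\mathbb Q_z$ with $k=cn$.

Given $O_i=o$, the law of the $k$-th summand of $\Gamma_i$ depends on $\theta$ only through $Y_k$ and at most $N-1-n$ other unreported bits. These variables are independent, and each has bounded Fisher information on $I$. Cauchy–Schwarz gives $|h'|\le C\sqrt{N-n}$. Since also $|h|\le1$,
$$\operatorname{Var}_{\mathbb Q_z}h\le C\min\Big(1,\frac{N-n}n\Big)\le C'\,\frac{N-n}N.$$
Together with $\operatorname{Var}_{\mathbb Q_z}(\beta v+\log\rho)\le C\beta^2/n$ and (7), this yields
$$\Big|\frac d{dz}\mathbb E_{\mathbb Q_z}h\Big|=\big|\operatorname{Cov}_{\mathbb Q_z}(h,\beta v+\log\rho)\big|\le C\beta\sqrt{\frac1n-\frac1N}\le C'\beta\sqrt{\epsilon\kappa}=o(1).$$
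Hence $\mathbb E_{\mathbb Q_1}h\ge3\eta$ for large $N$, uniformly over deep types. This proves (18).

**Step 5: conclusion.** Multiply (14) by $w$ and integrate by parts over $-1\le v\le1$. The boundary term at $v=-1$ has the favorable sign, and the one at $v=1$ is $o(1)$ by (17). Since $dw/dv\ge(\beta-2)w$, (18) gives
$$\Big(\beta-2-\frac C\epsilon\Big)\int_IwH\,d\theta\le C.$$
The factor in parentheses tends to infinity. Thus $\int_{3\eta\le v\le1}\mathbb E_\theta\bar U\,d\theta\to0$.

The probability $\mathbb P_\theta(U_i=1\mid A_i=0)$ is nonincreasing in $v$, and $\mathbb P_\theta(A_i=0)\ge c$ on $I$. It follows that $\mathbb E[\bar U\,\mathbb 1(v(\Theta)\ge3\eta)]\to0$.

Adding the irregular agents and the strip $0<v<3\eta$, the expected fraction of agents who delay and take the wrong action on $\{v(\Theta)>0\}$ is at most $4\eta+o(1)$. This holds for both signs and every $\eta\in(0,1/8)$. Finally, $\mathbb E|S-s(\Theta)|\le N^{-1/2}$, so $\mathbb E|\bar F-f_N(\Theta)|\to0$. ∎

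### B. Proof of Proposition 2

Fix $\eta\in(0,1/8)$. Constants may depend on $\eta$, and all estimates are uniform in $\tau\in[-T,T]$. Put
$$p(\theta)=\Phi\Big(\frac{\tau-\theta}\sigma\Big),\qquad\mu=p(1-2\eta),\qquad\nu=p(1-\eta),$$
so that $\mu-\nu\ge c$. Choose $\bar y\ge T$ such that $\mathbb P_\theta(Y_i>\bar y\mid Y_i>\tau)\le\eta/2$ whenever $\theta\le1$ and $|\tau|\le T$.

On the complete network, call an observation *favorable* if all reports arrive and at least $\mu N$ of them are ones. In the core scheme, the observation of an agent outside $K$ is *favorable* if both of the following hold:

1. All core reports arrive, and at least $\mu q$ of them are ones.
2. At most $\kappa r$ reports from its private sample are lost, and at least $\nu r$ ones are delivered from that sample.

**Claim.** For large $N$, suppose that the other agents use monotone policies that join whenever the observation is favorable and the signal is at most $\bar y$. Then agent $i$'s best response does the same.

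By Lemma 1, it suffices to prove $m_i(\bar y,o)>0$ when $o$ is favorable and contains the smallest permitted numbers of ones. Condition on such a type $(\bar y,o)$, with $A_i$ set to zero.

Let $\hat p$ be the frequency of ones among the delivered reports. It is $\mu+o(1)$ on the complete network and $\nu+o(1)$ in the core scheme. The likelihood of the reports is maximized at $p^{-1}(\hat p)$, where $\Lambda'=O(1)$. By Lemma 2(a), the posterior mode is within $O(1/d)$ of this point, and
$$\mathbb E|p(\Theta)-\hat p|\le\frac C{\sqrt d},\qquad\mathbb E\Theta\le1-\eta+o(1),\qquad\mathbb P(\Theta>1)=o(1).\tag{19}$$

We show that, with probability $1-o(1)$, any given agent $k\ne i$ outside the core has acted early or has a favorable observation. On the complete network the core is empty. An agent who delayed receives all reports with probability at least $1-N\epsilon=1-o(1)$, and it then sees the same number of ones as $i$.

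In the core scheme,
$$\hat p\ge\frac{\mu q+\nu r}{d}\ge\nu+\frac{cq}d.$$
There are $M=N-q$ agents outside the core. Of these, $\ell=N-1-d\ge1$ are neither $i$ nor in its sample. Thus $M=r+\ell+1$ and $\kappa^2=(\ell+1)/(Nd)$.

Let $X$ count the early movers among these $\ell$ agents. By (19), $\mathbb E|X-\ell\hat p|\le\sqrt\ell+C\ell/\sqrt d$. The frequency $\bar A$ of early movers outside the core satisfies
$$\bar A-\nu\ge\frac{\ell(\hat p-\nu)}M-\frac{|X-\ell\hat p|+1}M.\tag{20}$$
The first term is at least $cq\kappa^2$. The subtracted term has expectation at most $C\kappa$, because $M\sim N$.

Given the first-stage actions, agent $k$'s sample is still uniform. Its frequency of ones has mean $\bar A+O(1/N)$ and variance at most
$$\frac{\ell}{4r(M-2)}\le C\kappa^2.$$
Since $q\kappa\to\infty$, (20) and Markov's inequality show that this frequency is at least $\nu+\kappa$ with probability $1-o(1)$. Agent $k$ loses more than $\kappa r$ sample reports with probability at most $\epsilon/\kappa$, and it loses a core report with probability at most $q\epsilon$. Its observation is therefore favorable with probability $1-o(1)$.

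For both networks, (19) and the choice of $\bar y$ give $\mathbb P(Y_k>\bar y)\le\eta/2+o(1)$. The core has $o(N)$ members, so $\mathbb ER_i^0\ge1-\eta/2-o(1)$. By (19),
$$m_i(\bar y,o)\ge\eta/2-o(1)>0,$$
which proves the claim.

Iterating best responses from "always join" now shows that, in the greatest continuation equilibrium, agents join on every favorable observation with signal at most $\bar y$. When $\theta\le1-3\eta$, an agent outside the core has a favorable observation with probability $1-o(1)$, by the law of large numbers and the loss bounds above. Hence
$$\mathbb E[(1-\bar F)\,\mathbb 1(\Theta\le1)]\le4\eta+o(1).$$

An agent joins late only if $\mathbb E[\Theta\mid Y_i,O_i]\le1$. By Lemma 2(b), the probability that this happens while $\Theta>1$ tends to zero. Together with $\mathbb E|S-p(\Theta)|\le N^{-1/2}$, this gives
$$\mathbb E|\bar F-f_{\tau,1}(\Theta)|\le4\eta+o(1).$$
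The greatest equilibrium does not depend on $\eta$, so letting $\eta\to0$ completes the proof. ∎
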